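# Hypothesis Testing with Side Information and Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy is equivalent to a bound on the errors of every binary test. Balle, Barthe, Gaboardi, Hsu and Sato showed that Rényi differential privacy (RDP) has no such description, even through decision rules with any fixed finite number of outcomes.

We determine how far this separation extends to testers who hold independent side information. We construct a single mechanism, silent with probability arbitrarily close to one, such that RDP, zCDP and tCDP, with any parameters, are each *exactly equivalent* to an $f$-DP guarantee for the composition with that mechanism. We then prove sharp lower bounds. For RDP of order $\alpha$, the side information can be RDP of any smaller order, but not of order $\alpha$. For $\rho$-zCDP, it can be $\eta$-zCDP if and only if $\eta>\rho$. For approximate RDP, no side information and no finite number of outcomes suffice. We also settle the question for all $f$-divergences.

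## 1 Introduction

A mechanism is $(\varepsilon,\delta)$-differentially private exactly when the two error rates of every test between adjacent inputs lie in a fixed *privacy region* [WZ10, KOV15]. Allowing general convex regions gives $f$-DP [DRS22]. Guarantees of this form are easy to explain, since any violation is witnessed by one test that performs too well.

Rényi DP [Mir17] and its relatives zCDP [BS16] and tCDP [BDRS18] instead bound moments of the privacy loss. To compare the two styles, Balle et al. [BBGHS20] introduced the *$k$-cut* of a divergence, its largest value after a decision rule with $k$ outcomes. They called a divergence *$k$-generated* when it equals its $k$-cut. They proved that privacy regions describe exactly the 2-generated divergences, and that the Rényi divergence is not $k$-generated for any finite $k$. They also used its 2-cut to improve the conversion from RDP to DP.

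Later work made the conversions optimal. Asoodeh et al. [ALCKS21] treated a single order. Riess et al. [RGCSK26] treated all orders together, proving a conjecture of [ZDW22]. Chen, Pandey and Awan [CPA26] found the sharp constants relating zCDP and Gaussian DP. None of these conversions is an equivalence. Every divergence with the data-processing inequality is a function of the *whole* error curve [DRS22, Su24], but this does not give a condition on individual tests. Binary tests do recover Rényi divergences of order $\alpha\ge1$ in the limit of many independent runs, and Mosonyi and Hiai [MH22] showed that this fails for $\alpha<1$.

In this work the mechanism is run once, and the tester also sees an independent hint about which hypothesis holds. The law of the hint is fixed before the mechanism is chosen. We ask which privacy definitions are then described exactly by a privacy region.

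The closest setting we know is that of Mu, Pomatto, Strack and Tamuz [MPST21]. They show that an auxiliary experiment, chosen for two given experiments, can make them comparable in the Blackwell order. We need one auxiliary experiment that separates an entire class from everything outside it.

Our results are the following.

1. We show that one exponential random variable, used as a hint, makes the Rényi divergence an explicit function of a 2-cut. It also turns the conversion rule of [BBGHS20] into an equivalence (Theorem 4).
2. We construct universal side information, which gives exact hypothesis testing interpretations to RDP, zCDP and tCDP simultaneously (Theorem 5 and Corollary 6).
3. We determine how private the side information can be, for RDP and for zCDP (Theorems 8 and 9).
4. We classify the $f$-divergences, and show that the separation of [BBGHS20] survives all side information for the Hellinger distance and for approximate RDP (Theorems 10 and 11).
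5. We show that the hierarchy of $k$-generated definitions collapses below a given definition exactly when that definition forbids outright disclosure (Theorem 12).

The first construction uses the idea of Breiman's lemma [Bre65], that multiplying by a power-law variable turns a moment into a tail constant. The second superposes widely separated scales, as in Doeblin's universal laws [Doe40].

## 2 Background: pairs, privacy profiles, and Rényi divergences

### 2.1 Pairs and their profiles

A *pair* $E=(P,Q)$ consists of two probability measures on one measurable space, with densities $p,q$ with respect to a common measure. Its reversal is $E^*=(Q,P)$. The product $E\otimes S$ describes independent observations from $E$ and $S$. The *mixture* $\sum_i w_iE_i$ draws $i$ with probability $w_i$ and outputs $i$ together with an observation from $E_i$.

We write $\mathbf d_x$ for a point mass and use three basic pairs:

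- the trivial pair $\mathbf 1=(\mathbf d_0,\mathbf d_0)$;
- the disclosing pair $\top=(\mathbf d_0,\mathbf d_1)$;
- randomized response $\mathrm{RR}_z$, which reports the true hypothesis with probability $e^z/(1+e^z)$.

The *dilution* of $E$ by $\theta\in[0,1]$ is $E^{[\theta]}=\theta E+(1-\theta)\mathbf 1$.

The *privacy loss* $Z_E\in(-\infty,\infty]$ is $\log(p/q)$ under $P$. The *privacy profile* [BBG18] is
$$\delta_E(\varepsilon)=\sup_A\big(P(A)-e^\varepsilon Q(A)\big)=\int(p-e^\varepsilon q)_+=\mathbb E\,(1-e^{\varepsilon-Z_E})_+,\qquad\varepsilon\in\mathbb R .$$
It is nonincreasing, 1-Lipschitz, and at most $\Pr[Z_E>\varepsilon]$. It is convex in $(P,Q)$, affine under mixtures, and cannot increase under post-processing. With $\delta_E(-\infty)=1$, the definition gives
$$\delta_{E\otimes S}(\varepsilon)=\mathbb E\,\delta_E(\varepsilon-Z_S)=\mathbb E\,\delta_S(\varepsilon-Z_E),\tag{1}$$
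$$\delta_E(\varepsilon)=1-e^\varepsilon+e^\varepsilon\delta_{E^*}(-\varepsilon).\tag{2}$$

### 2.2 Definitions based on Rényi divergence

We identify a privacy definition with a class $\mathcal C$ of pairs. A mechanism $\mathcal M$ satisfies it if $(\mathcal M(x_0),\mathcal M(x_1))\in\mathcal C$ for all adjacent $x_0,x_1$. For $\alpha>1$ put
$$m_\alpha(E)=\int p^\alpha q^{1-\alpha}=\mathbb E\,e^{(\alpha-1)Z_E},\qquad D^\alpha(E)=\frac{\log m_\alpha(E)}{\alpha-1},$$
and let $D^1$ be the KL divergence. The classes of $(\alpha,\rho)$-RDP and $\rho$-zCDP are
$$\mathcal R_{\alpha,\rho}=\{E: D^\alpha(E)\le\rho,\ D^\alpha(E^*)\le\rho\},\qquad \mathcal Z_\rho=\bigcap_{\alpha>1}\mathcal R_{\alpha,\alpha\rho}.$$
For tCDP the intersection runs over $1<\alpha<\omega$. Since $m_\alpha$ is affine under mixtures, these classes are closed under mixtures.

## 3 $k$-generatedness given side information

### 3.1 Classes and regions

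A *$k$-rule* $\gamma$ is a randomized map into $[k]=\{1,\dots,k\}$, and $\gamma(E)=(\gamma(P),\gamma(Q))$. Throughout, $2\le k<\infty$.

**Definition 1.** A nonempty class $\mathcal C$ is *regular* if

- for each $k$, the set $\mathcal C_k$ of its pairs on $[k]$ is closed and convex, and
- $E\in\mathcal C$ if and only if $\gamma(E)\in\mathcal C_k$ for every $k$ and every $k$-rule $\gamma$.

These are the convexity and post-processing axioms of Kifer and Lin [KL10], together with closedness. Balls of Rényi divergences and of $f$-divergences are regular. Indeed, these divergences are quasi-convex, lower semicontinuous, monotone under post-processing, and equal to their suprema over finite partitions [LV06, vEH14]. Reversals and intersections preserve regularity, so the classes of Section 2.2 are regular.

**Definition 2.** A *$k$-region* is a closed convex set $R$ of pairs on $[k]$. It *accepts* a pair $G$ if $\gamma(G)\in R$ for every $k$-rule $\gamma$. A class $\mathcal C$ is *$k$-generated given the pair $S$* if there is a $k$-region $R$ such that, for all $E$,
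$$E\in\mathcal C\iff R\text{ accepts }E\otimes S .$$

For $S=\mathbf 1$ this recovers the notion of [BBGHS20]: a divergence with regular balls is $k$-generated exactly when all its balls are $k$-generated given $\mathbf 1$.

### 3.2 A criterion

Let $\Sigma_j$ be the set of probability measures on $\mathbb R$ supported on at most $j$ points, and write $\langle\sigma,\delta\rangle=\int\delta\,d\sigma$. The next lemma follows from Blackwell's separation argument [Bla53]. Proofs not given in the text are in the appendix.

**Lemma 3.** (a) If a $k$-region accepts every pair in a nonempty family $\mathcal G$ but does not accept $G_0$, then $\langle\sigma,\delta_{G_0}\rangle>\sup_{G\in\mathcal G}\langle\sigma,\delta_G\rangle$ for some $\sigma\in\Sigma_{k-1}$.

(b) A nonempty class $\mathcal C$ is $k$-generated given $S$ if and only if for every $E\notin\mathcal C$ there is $\sigma\in\Sigma_{k-1}$ with
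$$\langle\sigma,\delta_{E\otimes S}\rangle>\sup_{F\in\mathcal C}\langle\sigma,\delta_{F\otimes S}\rangle .\tag{3}$$

### 3.3 Rényi is 2-generated given a waiting time

Fix $\alpha>1$. Let $K$ be the pair of exponential distributions with rates $\alpha-1$ and $\alpha$, and let $\kappa=(\alpha-1)^{\alpha-1}/\alpha^\alpha$. We write $\overline{D^\alpha}^{\,2}(G)$ for the supremum of $D^\alpha(\gamma(G))$ over 2-rules.

**Theorem 4.** For every pair $E$ and every $\rho\ge0$,
$$D^\alpha(E)\le\rho\iff\delta_{E\otimes K}(\varepsilon)\le\kappa\,e^{(\alpha-1)(\rho-\varepsilon)}\ \text{ for all }\varepsilon\ge0.\tag{4}$$
Moreover,
$$\overline{D^\alpha}^{\,2}(E\otimes K)=\frac1{\alpha-1}\log\big(1+e^{(\alpha-1)D^\alpha(E)}\big).$$

*Proof.* The likelihood ratio of $K$ is increasing, so $\delta_K(\varepsilon)=\sup_{t\ge0}(e^{-(\alpha-1)t}-e^{\varepsilon-\alpha t})$. Over all real $t$, the maximum is at $e^t=e^\varepsilon\alpha/(\alpha-1)$. Hence $u(\varepsilon)=e^{(\alpha-1)\varepsilon}\delta_K(\varepsilon)$ is at most $\kappa$, with equality for $\varepsilon\ge0$.

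If $Z_E$ is almost surely finite, (1) gives
$$e^{(\alpha-1)\varepsilon}\delta_{E\otimes K}(\varepsilon)=\mathbb E\big[e^{(\alpha-1)Z_E}u(\varepsilon-Z_E)\big].$$
By Fatou's lemma,
$$\sup_{\varepsilon\in\mathbb R}e^{(\alpha-1)\varepsilon}\delta_{E\otimes K}(\varepsilon)=\lim_{\varepsilon\to\infty}e^{(\alpha-1)\varepsilon}\delta_{E\otimes K}(\varepsilon)=\kappa\,m_\alpha(E).$$
If $\Pr[Z_E=\infty]>0$, all three quantities are infinite. This proves (4).

Now let an outcome of a test on $E\otimes K$ have probabilities $a$ and $b$ under the two hypotheses. Since
$$\sup_\varepsilon e^{(\alpha-1)\varepsilon}(a-e^\varepsilon b)=\kappa\, a^\alpha b^{1-\alpha},$$
we get $a^\alpha b^{1-\alpha}\le m_\alpha(E)$. One of the two outcomes has $a\le b$ and contributes at most 1. This gives the upper bound on the 2-cut.

For the lower bound, take the events attaining $\delta_{E\otimes K}(\varepsilon)$ and let $\varepsilon\to\infty$. They satisfy $b\le e^{-\varepsilon}$ and $a^\alpha b^{1-\alpha}\to m_\alpha(E)$. If this limit is finite, then $a\to0$, so the contribution of the other outcome tends to 1. ∎

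The bound in (4) is exactly the conversion rule of [BBGHS20] (see also [CKS20]), solved for $\delta$. For a mechanism alone, that rule can be improved [ALCKS21]. In the presence of $K$ it is necessary and sufficient.

Note also that $m_\alpha(K)=\infty$. So $K$ has 2-cut $\log 2/(\alpha-1)$, while $K\otimes K$ has infinite 2-cut.

## 4 Hypothesis Testing Interpretation of Regular Classes

The pair $K$ is tailored to one order. We now build side information that serves many classes at once. Let $h:[0,\infty)\to(0,\infty)$ be nonincreasing with $h(\varepsilon)\to0$. A class is *$h$-bounded* if there is a constant $c$ such that $\delta_F\le ch$ on $[0,\infty)$ for all its members $F$.

**Theorem 5.** For every such $h$ and every $\xi\in(0,1)$, there is a countable mixture $S$ of randomized responses, trivial with probability at least $1-\xi$, such that every $h$-bounded regular class is 2-generated given $S$.

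*Proof.* Let $\sigma_1,\sigma_2,\dots$ list the finitely supported probability measures on $\mathbb R$ with rational atoms and weights, each infinitely often. Let $\sigma_n$ be supported in $[-r_n,r_n]$.

Put $T_0=0$ and $w_0=\xi$. For $n=1,2,\dots$, choose $s_n\ge T_{n-1}+r_n+n$ so large that
$$w_n:=n\,h(s_n-T_{n-1})\le \frac{w_{n-1}}{n+1},\qquad\text{and put }T_n=s_n+r_n.\tag{5}$$
Every sufficiently large $s_n$ will do. We have $\sum_{j>n}w_j\le w_n/(n+1)$ for all $n\ge0$, and in particular $\sum_{j\ge1}w_j\le\xi$. Define
$$B_n=\sum_a\sigma_n(\{a\})\,\mathrm{RR}_{s_n-a},\qquad S=\sum_{n\ge1}w_nB_n+\Big(1-\sum_{n\ge1}w_n\Big)\mathbf 1 .$$

For any pair $F$, we split $\delta_{F\otimes S}(s_n)$ over the components of $S$ and apply (1).

- The loss of $\mathrm{RR}_{s_n-a}$ equals $s_n-a$ except with probability at most $e^{-n}\le1/n$. So $B_n$ contributes $w_n\langle\sigma_n,\delta_F\rangle$, up to an error of at most $w_n/n$.
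- The later blocks contribute at most their total weight, which is below $w_n/n$.
- The earlier blocks and the trivial component have loss at most $T_{n-1}$. They contribute at most $\delta_F(s_n-T_{n-1})$, which is at most $cw_n/n$ when $\delta_F\le ch$.

Let $\mathcal C$ be regular and $h$-bounded with constant $c$. All contributions are nonnegative. Therefore, for every pair $E$ and every $F\in\mathcal C$,
$$\frac{\delta_{E\otimes S}(s_n)}{w_n}\ge\langle\sigma_n,\delta_E\rangle-\frac1n,\qquad\frac{\delta_{F\otimes S}(s_n)}{w_n}\le\langle\sigma_n,\delta_F\rangle+\frac{c+2}n.\tag{6}$$

Suppose $E\notin\mathcal C$. By regularity, some region $\mathcal C_k$ accepts all of $\mathcal C$ but not $E$. Lemma 3(a) gives a finitely supported $\sigma$ with $\langle\sigma,\delta_E\rangle>\sup_{F\in\mathcal C}\langle\sigma,\delta_F\rangle$. Profiles are bounded and 1-Lipschitz, so we may take $\sigma$ to have rational atoms and weights.

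For large $n$ with $\sigma_n=\sigma$, (6) gives $\delta_{E\otimes S}(s_n)>\sup_{F\in\mathcal C}\delta_{F\otimes S}(s_n)$. Now apply Lemma 3(b) with $k=2$. ∎

The theorem can be stated for mechanisms. Assume the adjacency graph is bipartite, as it is when adjacent datasets differ by adding or removing a record.

**Corollary 6.** For every $\xi\in(0,1)$ there is a $(0,\xi)$-DP mechanism $\mathcal S$ with the following property. For each of RDP, zCDP and tCDP, and each choice of parameters, there is a trade-off function $f$ such that a mechanism $\mathcal M$ satisfies the definition if and only if the independent composition $(\mathcal M,\mathcal S)$ is $f$-DP.

*Proof.* Each of these classes has bounded $D^1$. Since $\mathbb E e^{-Z_F}\le1$, we have $\mathbb E(Z_F)_+\le D^1(F)+1$. Markov's inequality gives $\delta_F(\varepsilon)\le(D^1(F)+2)/(1+\varepsilon)$ for $\varepsilon\ge0$.

Apply Theorem 5 with $h(\varepsilon)=1/(1+\varepsilon)$. Let $\mathcal S(x)$ be the first or second distribution of $S$, according to the side of the graph containing $x$. The pair $S^*$ is a relabeling of $S$, so every ordered pair of adjacent inputs produces $S$.

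By Lemma 3(b), $\mathcal M$ satisfies $\mathcal C$ exactly when all profiles of $(\mathcal M,\mathcal S)$ lie below $\bar\delta=\sup_{F\in\mathcal C}\delta_{F\otimes S}$. This says that every test with Type I error $x$ has Type II error at least $f(x)=\sup_\varepsilon e^{-\varepsilon}(1-x-\bar\delta(\varepsilon))_+$. ∎

We say that a class *permits disclosure* if it contains $\top^{[\theta]}$ for some $\theta>0$.

**Corollary 7.** If a regular class $\mathcal D$ does not permit disclosure, there is one $S$ given which all regular subclasses of $\mathcal D$ are 2-generated.

## 5 Applications and lower bounds

The lower bounds below concern single pairs, so they already apply to mechanisms with two inputs.

### 5.1 How private the side information can be

For RDP, the threshold is the order $\alpha$ itself. At that order, tests cannot even certify that the divergence is finite.

**Theorem 8.** Let $\alpha>1$ and $\rho>0$.

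(a) For all $1<\beta<\alpha$ and $\eta>0$, the class $\mathcal R_{\alpha,\rho}$ is 2-generated given some $S\in\mathcal R_{\beta,\eta}$.

(b) Let $S\in\mathcal R_{\alpha,\eta}$ for some $\eta<\infty$. For every $k$ there is a pair $E$ with $D^\alpha(E)=\infty$ such that every $k$-region accepting $F\otimes S$ for all $F\in\mathcal R_{\alpha,\rho}$ also accepts $E\otimes S$.

For zCDP, the side information can satisfy the same definition, but only with a strictly larger budget.

**Theorem 9.** Let $\rho,\eta>0$. The class $\mathcal Z_\rho$ is 2-generated given some $S\in\mathcal Z_\eta$ if and only if $\eta>\rho$.

### 5.2 A classification of $f$-divergences

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Let $\Delta^f$ be its divergence, and regard $f''$ as a measure.

**Theorem 10.** Let $0<\rho<\Delta^f(\top)$. The ball $\{\Delta^f\le\rho\}$ is 2-generated given some $S$ if
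$$\text{(i)}\ \int\min(1,t)\,f''(dt)=\infty\qquad\text{or}\qquad\text{(ii)}\ \int\max(1,t)\,f''(dt)<\infty .$$
In all other cases, it is not $k$-generated given $S$ for any $k$ and any $S$.

Case (i) contains KL, $\chi^2$ and the Rényi divergences of order above one. Case (ii) contains total variation and triangular discrimination. The impossible cases lie between these two. They include the Hellinger distance, the Jensen–Shannon divergence and the Rényi divergences of order in $(0,1)$.

### 5.3 On approximate Rényi differential privacy

Approximate RDP [BS16, PS22] discards a failure probability $\zeta$. Let $\mathcal A$ be the class of pairs that can be written as
$$P=(1-\zeta)P'+\zeta P'',\qquad Q=(1-\zeta)Q'+\zeta Q'',\qquad D^\alpha(P',Q')\le\rho ,$$
where $P',P'',Q',Q''$ are probability measures. For $\zeta=0$, Theorem 4 gives an exact interpretation. Any positive $\zeta$ rules one out.

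**Theorem 11.** Let $\alpha>1$, $\rho>0$ and $0<\zeta<1$. Neither $\mathcal A$ nor $\mathcal A\cap\mathcal A^*$ is $k$-generated given $S$, for any $k$ and any $S$.

## 6 A characterization of the collapse

The hypothesis of Corollary 7 is also necessary.

**Theorem 12.** For a regular class $\mathcal D$, the following are equivalent.

(a) $\mathcal D$ does not permit disclosure.

(b) There is one $S$ given which every regular subclass of $\mathcal D$ is 2-generated.

(c) Every regular subclass of $\mathcal D$ is $k$-generated given $S$, for some $k$ and $S$ depending on the subclass.

*Proof.* Corollary 7 shows that (a) implies (b), and (b) clearly implies (c).

Suppose $\top^{[\theta]}\in\mathcal D$ with $\theta>0$. Two distributions within total variation $\theta$ share a common part of mass $1-\theta$. They are therefore a post-processing of $\top^{[\theta]}$, and lie in $\mathcal D$. The Hellinger distance $\mathrm{HD}=1-\int\sqrt{pq}$ satisfies $\mathrm{TV}\le\sqrt{2\,\mathrm{HD}}$. Hence $\mathcal D$ contains the ball $\{\mathrm{HD}\le\theta^2/2\}$, and (c) fails by Theorem 10. ∎

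Among classes that permit disclosure, all finite levels of the hierarchy remain distinct.

**Theorem 13.** For every $k\ge3$ there is a regular class that is $k$-generated given $\mathbf 1$, but is not $(k-1)$-generated given any $S$.

## 7 Conclusion

The separation between Rényi-based definitions and hypothesis testing depends on what else the tester knows. Suitable side information removes it for every regular definition that forbids disclosure. It persists under all side information for approximate RDP and for the Hellinger distance.

The tests in Theorem 5 use very rare events, so the result concerns the meaning of the definitions and does not give an efficient audit. We proved the lower bound of Theorem 9 for binary tests only, and leave its extension to larger $k$ open.

## A Rigidity at boundary points

For a convex function $g$ on $(0,\infty)$, let $\operatorname{curv}g$ be the image of the measure $g''$ under $t\mapsto\log t$. For example, $\operatorname{curv}t^\beta$ has density $\beta(\beta-1)e^{(\beta-1)x}$. For a finite measure $\mu$ on $\mathbb R$, the convex function $\phi_\mu(t)=\int(t-e^x)_+\,\mu(dx)$ has $\operatorname{curv}\phi_\mu=\mu$.

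A pair is *atomic* if it lives on a countable set $T\subset(0,\infty)$, with $Q(\{t\})=q_t>0$ and $P(\{t\})=tq_t$. It is *dense* if $T$ is dense in $(0,\infty)$. Merging outputs with equal likelihood ratios changes no profile, $f$-divergence or Rényi divergence, and we do so without comment. Thus a mixture of $\mathrm{RR}_y$ over all positive rationals $y$ is a dense atomic pair.

Given $S$, let $\nu$ be the law of $-Z_S$ restricted to $\mathbb R$. Then $\int(1+e^x)\,d\nu\le2$, and $\nu\ne0$ unless the two measures of $S$ are mutually singular. By (1), for atomic $F$ and $\tau\in\Sigma_{k-1}$,
$$\langle\tau,\delta_{F\otimes S}\rangle=\Pr[Z_S=\infty]+\sum_tq_t\,\phi_{\tau*\nu}(t).\tag{7}$$

A *direction* at an atomic pair $E$ is a finitely supported $u:T\to\mathbb R$ with $\sum u_t=\sum tu_t=0$. For small $s$, let $E+su$ be the atomic pair with masses $q_t+su_t$. Write $u(g)=\sum u_tg(t)$.

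Convex functions $g_1,\dots,g_m$ are *normals* of $\mathcal C$ at $E$ if

- some direction has $u(g_i)<0$ for all $i$, and
- every such direction has $E+su\in\mathcal C$ for all small $s>0$.

**Lemma 14.** Suppose an atomic pair $E$ maximizes $\langle\tau,\delta_{F\otimes S}\rangle$ over atomic $F\in\mathcal C$, and $g_1,\dots,g_m$ are normals at $E$. Then on $T$ the function $\phi=\phi_{\tau*\nu}$ is a linear combination of $1,t,g_1,\dots,g_m$.

*Proof.* By (7), every direction with all $u(g_i)<0$ has $u(\phi)\le0$. Fix one such direction $u_0$. If $u$ is a direction with all $u(g_i)=0$, apply this fact to $\pm u+su_0$ and let $s\downarrow0$. We obtain $u(\phi)=0$.

Thus, on finitely supported functions, the functional $u\mapsto u(\phi)$ vanishes on the common kernel of the functionals defined by $1,t,g_1,\dots,g_m$. It is therefore a linear combination of them. ∎

Theorem 5 uses thresholds that escape to infinity. When a class permits disclosure, such thresholds cannot describe its boundary, and $S$ must match the shape of the boundary exactly.

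**Lemma 15.** Let $\mathcal C$ permit disclosure and be $k$-generated given $S$. Let $E\in\mathcal C$ be a dense atomic pair with a single normal $g$, such that $(1-\theta)E+\theta\top\notin\mathcal C$ for all $\theta\in(0,1]$. Then $\operatorname{curv}g=c\,\tau*\nu$ for some $c>0$ and $\tau\in\Sigma_{k-1}$.

*Proof.* For a pair $G=(P,Q)$, put
$$\mathrm{err}_G(\varepsilon)=\frac{1-\delta_G(\varepsilon)}{\min(1,e^\varepsilon)}=\frac{\int\min(p,e^\varepsilon q)}{\min(1,e^\varepsilon)}.$$
By monotone convergence, this extends continuously to $[-\infty,\infty]$, with values $Q(p>0)$ at $-\infty$ and $P(q>0)$ at $+\infty$. Mixing $G$ with weight $\theta$ of a mutually singular pair multiplies it by $1-\theta$.

Apply Lemma 3(b) to $(1-\frac1n)E+\frac1n\top$. After multiplying the weights by $\min(1,e^\varepsilon)$ and normalizing, we obtain $\sigma_n\in\Sigma_{k-1}$ with
$$(1-\tfrac1n)\langle\sigma_n,\mathrm{err}_{E\otimes S}\rangle<\langle\sigma_n,\mathrm{err}_{F\otimes S}\rangle\qquad\text{for all }F\in\mathcal C .$$
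The right side is then positive, so $S$ is not mutually singular. Hence $\nu\neq0$ and $\mathrm{err}_S(\pm\infty)>0$.

Along a subsequence, the weights of $\sigma_n$ converge and its atoms converge in $[-\infty,\infty]$. The limit $\sigma$ satisfies
$$\langle\sigma,\mathrm{err}_{E\otimes S}\rangle\le\langle\sigma,\mathrm{err}_{F\otimes S}\rangle\qquad\text{for all }F\in\mathcal C.\tag{8}$$
For atomic $F$, including $E$, we have $\mathrm{err}_{F\otimes S}(\pm\infty)=\mathrm{err}_S(\pm\infty)$. If $\sigma$ were supported on $\{\pm\infty\}$, taking $F=\top^{[\theta]}\in\mathcal C$ in (8) would give $\langle\sigma,\mathrm{err}_S\rangle\le(1-\theta)\langle\sigma,\mathrm{err}_S\rangle$, which is false. So $\sigma$ has positive mass on $\mathbb R$.

For atomic $F$, the terms at $\pm\infty$ cancel in (8). Undoing the reweighting on the remaining atoms gives $\tau\in\Sigma_{k-1}$ such that $E$ maximizes $\langle\tau,\delta_{F\otimes S}\rangle$ over atomic $F\in\mathcal C$.

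By Lemma 14 and continuity, $\phi_{\tau*\nu}-\lambda g$ is affine on $(0,\infty)$ for some $\lambda$. So $\tau*\nu=\lambda\operatorname{curv}g$, and $\lambda>0$ because $\nu\ne0$. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 3

(a) Some $\gamma(G_0)$ lies outside the region, so a linear functional with coefficients $(a_i,b_i)_{i\le k}$ separates it strictly from the region. The maximum of this functional over all $k$-rules applied to $G=(P,Q)$ is
$$V(G)=\int\max_i(a_ip+b_iq).$$
Hence $V(G_0)>\sup_{\mathcal G}V$.

The convex function $\max_i(a_it+b_i)$ has at most $k-1$ breakpoints in $(0,\infty)$. So for all $p,q\ge0$,
$$\max_i(a_ip+b_iq)=ap+bq+\sum_{j<k}c_j(p-e^{\varepsilon_j}q)_+,\qquad c_j\ge0 .$$
Thus $V(G)=a+b+\sum_jc_j\delta_G(\varepsilon_j)$. The $c_j$ are not all zero, since $V$ is not constant. Normalizing them gives $\sigma$.

(b) Necessity follows from (a). For sufficiency, let $R$ consist of the pairs $G$ on $[k]$ with $\langle\sigma,\delta_G\rangle\le\sup_{F\in\mathcal C}\langle\sigma,\delta_{F\otimes S}\rangle$ for all $\sigma\in\Sigma_{k-1}$. This set is closed and convex. By post-processing, it accepts $F\otimes S$ for every $F\in\mathcal C$.

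Suppose (3) holds, and let $p,q$ be the densities of $E\otimes S$. Consider the rule that counts the atoms $\varepsilon$ of $\sigma$ with $p>e^\varepsilon q$. It has at most $k$ outcomes and preserves the profile at these atoms. Its output pair therefore lies outside $R$. ∎

### B.2 Proof of Corollary 7

If $h(\varepsilon)=e^{-\varepsilon}+\sup_{F\in\mathcal D}\delta_F(\varepsilon)$ tends to zero, apply Theorem 5. If the same holds for $\mathcal D^*$, apply the theorem to $\mathcal D^*$ and reverse all pairs.

Suppose neither holds. Then members of $\mathcal D$ have events with $P$-probability bounded below and $Q$-probability tending to zero. By post-processing and closedness, $\mathcal D_3$ contains $((a,0,1-a),(0,0,1))$ for some $a>0$. In the same way it contains $((0,0,1),(0,b,1-b))$ for some $b>0$. Their convex combination with weights proportional to $b$ and $a$ is $\top^{[ab/(a+b)]}$, a contradiction. ∎

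### B.3 Proof of Theorem 8

Write $\lambda=\alpha-1$.

(a) By Markov's inequality, the class is $h$-bounded for $h(\varepsilon)=e^{-\lambda\varepsilon}$. Since $\beta<\alpha$, we can take $s_n$ in (5) so large that also $w_ne^{(\beta-1)T_n}\le2^{-n}(e^{(\beta-1)\eta}-1)$. Then
$$m_\beta(S^*)=m_\beta(S)\le1+\sum_{n\ge1}w_ne^{(\beta-1)T_n}\le e^{(\beta-1)\eta}.$$

(b) Define the gain $\Gamma_F=\delta_{F\otimes S}-\delta_S$. It is nonnegative, affine in $F$, and zero for $F=\mathbf 1$. Put $M=\max(m_\alpha(S),m_\alpha(S^*))$ and $v=\delta_S(0)=\delta_{S^*}(0)<1$. Let
$$H=\sum_{j\ge0}(1-e^{-\lambda})e^{-\lambda j}\,\mathrm{RR}_j .$$
Since $m_\alpha(\mathrm{RR}_j)\ge e^{\lambda j}/2$, we have $m_\alpha(H)=\infty$. Also $\delta_H(\varepsilon)\le\Pr[Z_H>\varepsilon]\le e^{-\lambda\varepsilon}$ for all real $\varepsilon$. So (1) gives $\Gamma_H(\varepsilon)\le Me^{-\lambda\varepsilon}$.

Choose $r$ with $2e^{-r}=(1-v)/2$, and let $c=\min(1,e^{\lambda\rho}-1)$. For $\varepsilon\ge0$, let $F_\varepsilon$ be the dilution of $\mathrm{RR}_{\varepsilon+r}$ by $ce^{-\lambda(\varepsilon+r)}$. Then $m_\alpha(F_\varepsilon)\le1+c$, so $F_\varepsilon\in\mathcal R_{\alpha,\rho}$. Since
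$$\delta_{\mathrm{RR}_{\varepsilon+r}}(\varepsilon)=1-\frac{1+e^\varepsilon}{1+e^{\varepsilon+r}}\ge1-2e^{-r}\qquad\text{and}\qquad\delta_S(\varepsilon)\le v,$$
we get $\Gamma_{F_\varepsilon}(\varepsilon)\ge c'e^{-\lambda\varepsilon}$, where $c'=ce^{-\lambda r}(1-v)/2$. Therefore
$$\Gamma_{F_{|\varepsilon|}}(\varepsilon)\ge(c'/M)\,\Gamma_H(\varepsilon)$$
for $\varepsilon\ge0$. The same argument for $S^*$, together with (2), gives this inequality for $\varepsilon<0$.

Let $E=H^{[\theta]}$ with $\theta=c'/((k-1)M)$, so that $D^\alpha(E)=\infty$. Given $\varepsilon_1,\dots,\varepsilon_{k-1}$, the uniform mixture $F$ of the pairs $F_{|\varepsilon_j|}$ lies in $\mathcal R_{\alpha,\rho}$. It satisfies $\Gamma_F(\varepsilon_j)\ge\Gamma_E(\varepsilon_j)$ for every $j$. So (3) fails for all $\sigma\in\Sigma_{k-1}$, and Lemma 3(a) gives the claim. ∎

### B.4 Proof of Theorem 9

We use two estimates. First, the Chernoff bound gives [BS16]
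$$\delta_F(\varepsilon)\le e^{-(\varepsilon-\rho)_+^2/(4\rho)}\qquad\text{for }F\in\mathcal Z_\rho.\tag{9}$$
Second, if $B$ is a mixture of randomized responses with parameters at most $y$, then
$$B^{[w]}\in\mathcal Z_\rho\qquad\text{whenever }w\le\min\{1,(\rho/y)e^{-y^2/(4\rho)}\}.\tag{10}$$
Indeed, for every $\lambda>0$,
$$m_{1+\lambda}(B^{[w]})-1\le w\lambda ye^{\lambda y}\le\rho\lambda e^{\rho\lambda^2}\le e^{\rho\lambda(\lambda+1)}-1 .$$

**Sufficiency.** Let $\eta>\rho$, and take $h$ to be the right side of (9). As $s_n\to\infty$ in (5) with $n$ fixed, we have $2^nw_n=e^{-(1+o(1))s_n^2/(4\rho)}$ and $T_n\sim s_n$. By (10) with $\eta$ in place of $\rho$, a large choice of $s_n$ ensures $B_n^{[2^nw_n]}\in\mathcal Z_\eta$. Up to merging trivial components, $S=\sum_{n\ge1}2^{-n}B_n^{[2^nw_n]}$. Hence $S\in\mathcal Z_\eta$.

**Necessity.** Suppose $\mathcal Z_\rho$ is 2-generated given $S\in\mathcal Z_\rho$. This covers every $\eta\le\rho$.

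Let $\Lambda$ be the set of real $\beta$ with the following property: on some open interval, $\nu$ has a density that is a finite linear combination of real exponentials, in which $e^{(\beta-1)x}$ has a nonzero coefficient. Exponentials are linearly independent, so each rational interval contributes finitely many $\beta$. Thus $\Lambda$ is countable.

*Step 1: a boundary pair whose tight orders avoid $\Lambda$.* Let $H$ be a mixture, with positive weights, of $\mathrm{RR}_y$ over all rational $y\in(0,\rho/2)$. For large $z$, put $E_{z,w}=(1-w)H+w\,\mathrm{RR}_z$. These pairs are symmetric and have bounded loss. So $D^\alpha(E_{z,w})/\alpha$ is continuous in $(w,\alpha)\in[0,1]\times[1,\infty]$, with value zero at $\alpha=\infty$. Its maximum over $\alpha$ is at most $\rho/2$ at $w=0$ and exceeds $\rho$ at $w=1$.

Let $w\in(0,1)$ be the largest weight for which the maximum is at most $\rho$, and write $E_z=E_{z,w}$. Let $A_z$ be the nonempty set of orders where the value $\rho$ is attained.

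The constraint of order 2 gives $w\le2e^{2\rho-z}$. Hence $D^1(E_z)\le\rho/2+wz<\rho$ for large $z$. So $A_z$ is a compact subset of $(1,\infty)$, and it is finite by analyticity. Put
$$U(\alpha)=e^{\rho\alpha(\alpha-1)}-m_\alpha(H)>0,\qquad V_z(\alpha)=\frac{e^{\alpha z}+e^{(1-\alpha)z}}{1+e^z}-m_\alpha(H).$$
The function $U-wV_z$ is nonnegative on $(1,\infty)$ and vanishes on $A_z$. Its derivative therefore vanishes there too, which gives $UV_z'-U'V_z=0$ on $A_z$.

For fixed $\alpha>1$, the last expression is analytic in $z$ and asymptotic to $U(\alpha)ze^{(\alpha-1)z}$ as $z\to\infty$. So each $\alpha$ belongs to $A_z$ for at most countably many $z$. We fix a large $z$ for which $A=A_z\cup(1-A_z)$ is disjoint from $\Lambda$.

The functions $t^\beta$, $\beta\in A$, are normals at $E_z$. They are strictly convex, so a direction supported on three points, with a positive middle entry, is negative on all of them. Moreover,
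$$m_\alpha(E_z+su)=m_\alpha(E_z)+s\,u(t^\alpha),\qquad m_\alpha((E_z+su)^*)=m_\alpha(E_z)+s\,u(t^{1-\alpha}).$$
Any direction that is negative on all these functions thus decreases both moments for $\alpha$ near $A_z$. The remaining constraints have uniform slack by compactness of $[1,\infty]$, so they persist for small $s$.

*Step 2: the separating thresholds are bounded.* Let $\bar\delta=\sup_{F\in\mathcal Z_\rho}\delta_{F\otimes S}$. For large $n$, Lemma 3(b) and (1) give $\varepsilon_n$ with
$$\bar\delta(\varepsilon_n)<\delta_{E_{z,w+1/n}\otimes S}(\varepsilon_n)\le\delta_S(\varepsilon_n-z).\tag{11}$$
We claim that $\delta_S(\varepsilon-z)\le\bar\delta(\varepsilon)$ for all large $\varepsilon$. Let $\pi=\Pr[Z_S\ge z+\rho+2]$. If $\pi=0$, the left side is eventually zero.

Otherwise put $y=\varepsilon-z-\rho-1$, and let $F\in\mathcal Z_\rho$ be the dilution of $\mathrm{RR}_y$ by $(\rho/y)e^{-y^2/(4\rho)}$. Since $\delta_{\mathrm{RR}_y}(y-1)\ge1/4$, (1) and (9) give
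$$\bar\delta(\varepsilon)\ge\pi\,\delta_F(y-1)\ge\frac{\pi\rho}{4y}e^{-y^2/(4\rho)},\qquad\delta_S(\varepsilon-z)\le e^{-(y+1)^2/(4\rho)}.$$
This proves the claim, so $(\varepsilon_n)$ is bounded above. By (2) and the same argument for $S^*$, it is bounded below.

Let $\varepsilon_0$ be a limit point. Passing to the limit in (11), we see that $E_z$ maximizes $\delta_{F\otimes S}(\varepsilon_0)$ over $F\in\mathcal Z_\rho$.

*Step 3: contradiction.* By Lemma 14, on the support of $E_z$ the function $\phi=\phi_{\mathbf d_{\varepsilon_0}*\nu}$ equals an affine function plus $\sum_{\beta\in A}\lambda_\beta t^\beta$. By continuity, the identity also holds on $(e^{-\rho/2},e^{\rho/2})$. If some $\lambda_\beta$ were nonzero, taking $\operatorname{curv}$ would show that $\beta\in\Lambda$. So all $\lambda_\beta$ vanish, and $\sum_tq_t\phi(t)=\phi(1)$.

By (7), the pair $E_z$ then has the same objective value as $\mathbf 1$. However, $\phi$ is convex and not affine on $(0,\infty)$, because $\nu\ne0$. So $\mathrm{RR}_y$ has a strictly larger value for large $y$, and so does every positive dilution of it. Some such dilution lies in $\mathcal Z_\rho$ by (10), which contradicts maximality. ∎

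### B.5 Proof of Theorem 10

Let $\mu=\operatorname{curv}f$. We use the integral representation of $f$-divergences [LV06], which in our notation reads
$$\Delta^f(E)=\int(\delta_E-\delta_{\mathbf 1})\,d\mu .$$
In particular, $\Delta^f$ is affine under mixtures, and $\Delta^f(\top)=\int\min(1,t)\,f''(dt)$.

In case (i), the ball does not permit disclosure, and Corollary 7 applies.

In case (ii), let $c_0=\mu(\mathbb R)$, $c_1=\int e^x\,d\mu$ and $\varepsilon_0=\log(c_1/c_0)$. The pair $S=(\mu/c_0,\,e^x\mu/c_1)$ has loss $\varepsilon_0-x$. By (1),
$$\Delta^f(E)=c_0\big(\delta_{E\otimes S}(\varepsilon_0)-\delta_S(\varepsilon_0)\big),$$
so Lemma 3(b) applies with $k=2$.

Finally, suppose (i) fails and the ball is $k$-generated given $S$. Then $\Delta^f(\top)<\infty$, so the ball permits disclosure. Since $\Delta^f(\mathrm{RR}_z)\to\Delta^f(\top)>\rho$, we can mix any dense atomic pair with $\mathbf 1$ or with some $\mathrm{RR}_z$ to obtain a dense atomic $E$ with $\Delta^f(E)=\rho$.

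Mixing $E$ with $\top$ leaves the ball. The function $f$ is a normal at $E$, because it is not affine and $\Delta^f(E+su)=\rho+s\,u(f)$. Lemma 15 gives $\mu=c\,\tau*\nu$. Hence $\int(1+e^x)\,d\mu<\infty$, which is (ii). ∎

### B.6 Proof of Theorem 11

Let $\mathcal C$ be either class, and suppose it is $k$-generated given $S$. It contains $\top^{[\zeta]}$. Put $M=e^{(\alpha-1)\rho}$, fix $a\in(e^{-\rho},1)$, and take any $b$ with $(1-a)b^{\alpha-1}>M$. Let $g$ equal $t^\alpha$ on $[a,b]$, continued outside this interval by its tangent lines. We verify the hypotheses of Lemma 15 with normal $g$.

*The boundary pair.* The atomic pair on $\{a,b\}$ has $m_\alpha\ge(1-a)b^{\alpha-1}>M$. Mix it with a small amount of an atomic pair whose support is a dense subset of $[a,b]$, and then dilute until $m_\alpha=M$. Multiply all masses by $1-\zeta$, and let $y_a,y_b>0$ be the resulting $Q$-masses at $a$ and $b$.

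Replace these two atoms by atoms dense in $(0,a)$ and $(b,\infty)$, with masses satisfying
$$\sum_{t<a}\tfrac ta\,q_t=y_a,\quad\sum_{t<a}(1-\tfrac ta)q_t=\zeta,\qquad\sum_{t>b}q_t=y_b,\quad\sum_{t>b}(t-b)q_t=\zeta .$$
This is possible because, on each interval, the conditions prescribe only a total mass and a mean in the interior. The result is a dense atomic pair $E$.

Define truncated masses $\tilde p_t=\min(p_t,bq_t)$ and $\tilde q_t=\min(q_t,p_t/a)$, where $p_t=tq_t$. Each family has total mass $1-\zeta$, and
$$\sum_t\tilde p_t^{\,\alpha}\tilde q_t^{\,1-\alpha}=(1-\zeta)M,\qquad \tilde q_t/\tilde p_t\le1/a<e^\rho .$$
Hence $E\in\mathcal A\cap\mathcal A^*$.

*The function $g$ is a normal.* For $E+su$, truncation removes $P$-mass $\zeta+sc_b$ and $Q$-mass $\zeta+sc_a$, where
$$c_b=\sum_{t>b}(t-b)u_t,\qquad c_a=\sum_{t<a}(1-t/a)u_t .$$
Add $sc_b$ to $\tilde p$ at one fixed atom above $b$, and add $sc_a$ to $\tilde q$ at one fixed atom below $a$. For small $s$, we obtain sub-measures of $E+su$ with mass $1-\zeta$ and $\tilde q\le e^\rho\tilde p$.

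In the derivative of $\sum\tilde p^{\,\alpha}\tilde q^{\,1-\alpha}$ at $s=0$, the coefficient of $u_t$ is

- $t^\alpha$ for $a\le t\le b$;
- $b^\alpha+\alpha b^{\alpha-1}(t-b)$ for $t>b$;
- $a^{\alpha-1}t+(1-\alpha)a^\alpha(1-t/a)$ for $t<a$.

In each case this is $g(t)$. So $u(g)<0$ implies $E+su\in\mathcal A\cap\mathcal A^*$ for small $s>0$. Such directions exist because $g$ is not affine.

*Mixing with $\top$ leaves $\mathcal A$.* Consider
$$\psi(p,q)=\int_a^b\min(p,tq)\,g''(t)\,dt=\alpha b^{\alpha-1}p-(\alpha-1)a^\alpha q-q\,g(p/q),$$
where the last expression is extended by continuity to $q=0$. This function is homogeneous and nondecreasing in each argument. Since $g(t)\le t^\alpha$, every pair in $\mathcal A$ satisfies
$$\int\psi(p,q)\ge(1-\zeta)\int\psi(p',q')\ge(1-\zeta)\big(\alpha b^{\alpha-1}-(\alpha-1)a^\alpha-M\big).$$
Truncation does not change $\psi$, so $E$ attains this bound, and the bound is positive. Mixing $E$ with weight $\theta$ of $\top$ multiplies $\int\psi$ by $1-\theta$. The mixture therefore lies outside $\mathcal A$.

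*Contradiction.* By Lemma 15, for every large $b$ there is a nonzero, finitely supported positive measure $\tau_b$ with
$$\tau_b*\nu=e^{(\alpha-1)x}\,1_{[\log a,\log b]}(x)\,dx .$$
Choose $b,b'$ so that $\ell=\log(b/a)$ and $\ell'=\log(b'/a)$ have irrational ratio. Let $\tilde\tau$ and $\tilde\tau'$ be $\tau_b$ and $\tau_{b'}$ multiplied by $e^{-(\alpha-1)x}$.

Multiply the identity $\tau_{b'}*(\tau_b*\nu)=\tau_b*(\tau_{b'}*\nu)$ by $e^{-(\alpha-1)x}$, translate by $-\log a$, and take the distributional derivative. We obtain
$$\tilde\tau'*(\mathbf d_0-\mathbf d_\ell)=\tilde\tau*(\mathbf d_0-\mathbf d_{\ell'}).$$
The image of the left side in $\mathbb R/\ell\mathbb Z$ is zero. So the image of $\tilde\tau$ is a nonzero, finitely supported measure that is invariant under an irrational rotation. No such measure exists. ∎

### B.7 Proof of Theorem 13

Let $f_1(t)=(t-1)_+$ and $f_2(t)=\sum_{j=2}^k(t-j)_+$. The vector $(\Delta^{f_1},\Delta^{f_2})$ equals $(1/3,0)$ at $\mathrm{RR}_{\log2}$ and $(1/4,1/8)$ at $\mathrm{RR}_{\log3}^{[1/2]}$. Mixing each of these pairs with a small amount of a dense atomic pair gives dense atomic pairs $E_1,E_2$ with
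$$\Delta^{f_1}(E_1)>\Delta^{f_1}(E_2),\qquad\Delta^{f_2}(E_2)>\Delta^{f_2}(E_1).$$

Let $\mathcal C=\{E:\Delta^{f_i}(E)\le\Delta^{f_i}(E_i)\text{ for }i=1,2\}$. This class is regular and permits disclosure. Each constraint bounds a sum of at most $k-1$ profile values, so $\mathcal C$ is $k$-generated given $\mathbf 1$ by Lemma 3(b).

At $E_i$, only the $i$-th constraint is tight. So $f_i$ is a normal there, and mixing $E_i$ with $\top$ leaves $\mathcal C$.

Suppose $\mathcal C$ is $(k-1)$-generated given $S$. Lemma 15 gives $\operatorname{curv}f_i=c_i\,\tau_i*\nu$ with $\tau_i\in\Sigma_{k-2}$. Since $\operatorname{curv}f_1=\mathbf d_0$, the measure $\nu$ is supported on one point. Then $\operatorname{curv}f_2$ has at most $k-2$ atoms, whereas it has $k-1$. ∎
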